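\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,array,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Supp}{\mathcal S}
\newcommand{\Grid}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\title{Sharp Support--Accuracy Tradeoffs for Approximate Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

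\begin{abstract}
We determine how simple an approximate equilibrium of a normal-form game can be guaranteed to be. For two players with $m$ actions each, the worst-case support size of an $\eps$-correlated equilibrium is $\Theta(\min\{m,\eps^{-2}\log(2+\eps^2m)\}^2)$. Thus logarithmic support does not suffice, and the $O(\eps^{-4}\log^2m)$ bound of Babichenko, Barman, and Peretz for polynomially many players has the optimal order. The lower bound uses a recurring support cost analogous to the one that Aggarwal introduced for projection-free online learning. Cube blocks test a shared simplex, and the cost of passing the tests is paid again for each recommendation. The same tests settle the grid problem for $\eps$-Nash equilibria. With $n$ players and $\ell=\log(nm)$, the worst-case common denominator of the mixed strategies is $\Theta(\min\{\ell/\eps^2,\sqrt{m\ell/\eps^3}\})$, provided $\max\{n,m\}$ exceeds a fixed power of $1/\eps$. For binary actions and fixed small $\eps$ this is $\Theta(\sqrt{\log n})$, so no grid independent of the number of players suffices.
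\end{abstract}

\section{Introduction}\label{sec:intro}
Exact equilibria may need large supports and irrational probabilities, but approximate equilibria have short descriptions. Every two-player game with $m$ actions has an $\eps$-Nash equilibrium in which each player draws uniformly from a list of $O(\eps^{-2}\log m)$ actions \citep{althofer1994,lipton2003}. For $n$ players and fixed $\eps$, \citet{bbp2014} proved that lists of length $O(\log m+\log n)$ suffice. They also proved that some $\eps$-correlated equilibrium is supported on $O(\log m\,(\log m+\log n))$ action profiles. Their bound for correlated equilibria grows as the fourth power of $1/\eps$.

That work left two questions open. Does every game have an approximate correlated equilibrium on $O(\log m+\log n)$ profiles, as is true for coarse correlated equilibria? And can the list length for approximate Nash equilibria be made independent of $n$? The second question was pursued by \citet{arieli2017}. A positive answer would make exhaustive search a polynomial-time approximation scheme for games with boundedly many actions.

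We answer both questions negatively and give matching rates. Let $\Supp(n,m,\eps)$ be the support size needed for an $\eps$-correlated equilibrium. Let $\Grid(n,m,\eps)$ be the list length, or common denominator, needed for an $\eps$-Nash equilibrium. For $\eps$ below an absolute constant, our main results are
\begin{align}
 \Supp(2,m,\eps)&=\Theta\!\left(\min\!\left\{m,\frac{\log(2+\eps^2m)}{\eps^2}\right\}^{2}\right),\label{eq:intro-ce}\\
 \Grid(n,m,\eps)&=\Theta\!\left(\min\!\left\{\frac{\log(nm)}{\eps^2},\frac{\sqrt{m\log(nm)}}{\eps^{3/2}}\right\}\right).\label{eq:intro-ne}
\end{align}
The first holds for every $m$, and it extends to polynomially many players when $\eps\ge m^{-1/3}$. The second holds whenever $\max\{n,m\}\ge\eps^{-20}$.

\paragraph{Technical novelty: a support cost for every recommendation.}
Our argument has an analogue in the lower bound of \citet{aggarwal2026} for online learning with a linear optimization oracle. A convex combination needs about $\eps^{-2}$ vertices to come within $\eps$ of the center of a simplex. Aggarwal couples cube blocks to one simplex so that this cost must be paid afresh in each of about $\eps^{-2}$ phases, which gives a fourth power. An equilibrium has no time axis, but recommendations can serve as phases. A profile listed under one recommendation contributes nothing to the conditional distribution under another. We construct a constant-sum game in which these conditional distributions must, on average, pass a family of cube tests. A second copy of the tests, with the roles exchanged, forces the number of recommendations to be large. The two costs multiply, and so do their logarithmic factors.

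\paragraph{Technical novelty: a rounding cost for every player.}
For Nash equilibria we let the cost recur over players. A small change in one player's strategy has only a small effect on any payoff. When many players all miss prescribed probabilities, however, a single cube test can collect their errors. We add committees of players whose votes estimate every test. The payoff function decodes these votes into estimates of the mixed strategies that are, on average, far more precise than $\eps$. It then gives each observed player a constant incentive to move toward a prescribed probability. On a coarse grid some player cannot come close enough.

\paragraph{Achievability.}
The upper bounds for correlated equilibria follow from known sparsification results. For Nash equilibria with few actions, sampling from an exact equilibrium is wasteful. We first give every action a small probability and then round to adjacent grid points. An entropy contraction argument controls all players at once and replaces $\log n$ by $\sqrt{\log n}$.

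\paragraph{Contributions.}
\begin{enumerate}
 \item Theorem~\ref{thm:ce} proves \eqref{eq:intro-ce}. Its lower bound allows arbitrary weights on the support and holds in constant-sum games. Corollaries~\ref{cor:poly} and~\ref{cor:root} give the rate for polynomially many players and the fourth-root error for a prescribed support size.
 \item Theorem~\ref{thm:ne} proves \eqref{eq:intro-ne}. Proposition~\ref{prop:round} supplies the improved upper bound, and Proposition~\ref{prop:committee} supplies the lower bound that grows with $n$.
 \item Corollary~\ref{cor:binary} gives the order $\sqrt{\log n}$ for every fixed number of actions. It also rules out bounded denominators that differ between players.
\end{enumerate}

\section{Related work}\label{sec:related}
\paragraph{Sparse correlated equilibria.}
An exact correlated equilibrium exists on $O(nm^2)$ profiles \citep{germano2007}. The polylogarithmic bound for approximate equilibria is due to \citet{bbp2014}. For fixed $\eps$, the swap-regret algorithms of \citet{dagan2024} and \citet{peng2024} compute equilibria with polylogarithmic support. The lower bounds we know of are $\Omega(\log m)$ \citep{althofer1994}, its refinement $\Omega(\eps^{-2}\log m)$ for $\eps$ not too small \citep{klein2015}, and $\Omega(\log n)$ \citep{arieli2017}. These apply to coarse correlated equilibria as well, so they cannot exceed $O(\eps^{-2}\log(nm))$.

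\paragraph{Nash equilibria on a grid.}
A grid independent of $n$ suffices in anonymous games \citep{daskalakis2015}. In general games it suffices if a small fraction of the players may be far from a best response \citep{arieli2017}. The latter paper also relates a question about rounding a given equilibrium to the Beck--Fiala conjecture. Our lower bound concerns all approximate equilibria of an unrestricted game and makes no claim about that conjecture. Players who bet on sums of other players' actions appear in the examples of \citet{bbp2014} and \citet{arieli2017}. Our construction adds feedback from these bets to the players being observed.

\paragraph{Lower-bound mechanism and proof ingredients.}
The simplex support estimate is standard in linear-oracle complexity \citep{jaggi2013,lan2013}. The idea of making it recur appears in \citet{aggarwal2026}, who couples cube blocks to a shared simplex in an online setting. In an exact correlated equilibrium of a zero-sum game, the conditional distributions are optimal strategies \citep{forges1990}, and we use a quantitative form of this fact. Our tests use the classical embedding of $\ell_2^q$ into $\ell_1^{O(q)}$ \citep{figiel1977,kashin1977}. Replacing a player by the majority of a group follows \citet{chen2017}. The concentration lemma combines tensorization of strong data processing \citep{ahlswede1976} with the conditioning argument of \citet{marton1986}.

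Table~\ref{tab:comparison} collects the bounds. Logarithms are natural unless a base is shown, and throughout
\begin{equation}\label{eq:rates}
 \ell=\log(nm),\qquad
 s(m,\eps)=\min\!\left\{m,\frac{\log(2+\eps^2m)}{\eps^2}\right\},\qquad
 \Psi=\min\!\left\{\frac{\ell}{\eps^2},\sqrt{\frac{m\ell}{\eps^3}}\right\}.
\end{equation}

\begin{table}[tbp]
\centering\small
\caption{Worst-case size of approximate equilibria. The $\Theta$ entries are matching bounds.}\label{tab:comparison}
\renewcommand{\arraystretch}{1.2}\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Work}&\textbf{Quantity}&\textbf{Bound}&\textbf{Range}\\
\midrule
\multicolumn{4}{@{}l}{\textit{Previous bounds}}\\
\citet{bbp2014}&$\Supp$&$O(\eps^{-4}\log m\,\log(nm/\eps))$&all games\\
\citet{bbp2014}&$\Grid$&$O(\eps^{-2}\log(nm/\eps))$&all games\\
\citet{klein2015}&$\Supp$, $\Grid$&$\Omega(\eps^{-2}\log m)$&$\eps$ not too small\\
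\citet{arieli2017}&$\Supp$&$\Omega(\log n)$&fixed $\eps$\\
\midrule
\multicolumn{4}{@{}l}{\textit{This paper}}\\
Theorem~\ref{thm:ce}&$\Supp$&$\Theta(s(m,\eps)^2)$&$n=2$\\
Corollary~\ref{cor:poly}&$\Supp$&$\Theta(\eps^{-4}\log^2m)$&$n\le m^{O(1)}$, $\eps\ge m^{-1/3}$\\
Theorem~\ref{thm:ne}&$\Grid$&$\Theta(\Psi)$&$\max\{n,m\}\ge\eps^{-20}$\\
Corollary~\ref{cor:binary}&$\Grid$&$\Theta(\sqrt{\log n})$&fixed $m$ and $\eps$\\
\bottomrule
\end{tabular}
\end{table}

\section{Game model and preliminaries}\label{sec:model}
\subsection{Equilibria and their worst-case size}
An \emph{$(n,m)$-game} has $n\ge2$ players, $m\ge2$ actions per player, and payoffs $u_i:[m]^n\to[0,1]$. A distribution $\mu$ on $[m]^n$ is an \emph{$\eps$-correlated equilibrium} if
\begin{equation}\label{eq:ce}
 \E_{a\sim\mu}\bigl[u_i(\phi(a_i),a_{-i})-u_i(a)\bigr]\le\eps
 \qquad\text{for all $i$ and all }\phi:[m]\to[m].
\end{equation}
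A profile $p=(p_1,\ldots,p_n)$ of mixed strategies is an \emph{$\eps$-Nash equilibrium} if its product distribution satisfies \eqref{eq:ce}. For a product distribution it is enough to check constant maps $\phi$. The profile is \emph{$k$-uniform} if every probability $p_{i,a}$ is a multiple of $1/k$.

\begin{definition}[Support and grid size]
$\Supp(n,m,\eps)$ is the least $k$ such that every $(n,m)$-game has an $\eps$-correlated equilibrium supported on at most $k$ profiles. $\Grid(n,m,\eps)$ is the least $k$ such that every $(n,m)$-game has a $k$-uniform $\eps$-Nash equilibrium.
\end{definition}

A lower-bound construction may use fewer players or actions than allowed. We pad it with players who affect nobody and with duplicates of existing actions. Deleting the added players and merging the duplicates preserves both equilibrium notions and $k$-uniformity, and it does not enlarge the support.

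\subsection{Cube tests and a concentration inequality}
Both lower bounds use the following family. It has one free sign for each of $r$ blocks.

\begin{lemma}[Cube tests]\label{lem:tests}
There is an absolute integer $C_0$ such that, for all integers $q,r\ge1$, some set $H\subseteq\{-1,1\}^{qr}$ satisfies $H=-H$, $|H|\le C_0q2^r$, and
\begin{equation}\label{eq:tests}
 \max_{h\in H}\ip hv\ge\frac{\|v\|_1}{4\sqrt q}\qquad(v\in\R^{qr}).
\end{equation}
\end{lemma}
\begin{proof}
Let $L=C_0q$, draw $g_1,\ldots,g_L$ independently and uniformly from $\{-1,1\}^q$, and define the seminorm $\|w\|_*=L^{-1}\sum_l|\ip{g_l}w|$. For a unit vector $w$, the variable $\ip{g_l}w$ is $1$-subgaussian, with second moment one and fourth moment at most three. By H\"older's inequality its mean absolute value lies in $[1/\sqrt3,1]$. Hence $\|w\|_*\in[1/2,3/2]$ except with probability $2e^{-cL}$, for an absolute $c>0$. If $C_0$ is large, some realization satisfies this at every point of a $1/8$-net of the unit sphere with at most $17^q$ points. The maximum of $\|\cdot\|_*$ on the sphere is then at most $(3/2)/(7/8)<2$, and its minimum is at least $1/2-2/8=1/4$.

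Let $H$ consist of the vectors $(\sigma_1g_l,\ldots,\sigma_rg_l)$ with $l\in[L]$ and $\sigma\in\{-1,1\}^r$. Split $v$ into blocks $v^1,\ldots,v^r\in\R^q$. Optimizing over $\sigma$ and averaging over $l$ gives
\[
 \max_{h\in H}\ip hv\ge\sum_{j=1}^r\|v^j\|_*\ge\frac14\sum_{j=1}^r\|v^j\|_2\ge\frac{\|v\|_1}{4\sqrt q}.\qedhere
\]
\end{proof}

The upper bounds for many players use independent random perturbations of the strategies.

\begin{lemma}[Independent perturbations]\label{lem:perturb}
Let $\xi_1,\ldots,\xi_n$ be independent and finitely valued, with laws $\lambda_j$. Let $P_j=P_j(\xi_j)$ be a mixed strategy with mean $p_j$. Suppose that, for some $\rho>0$, every $j$, and every alternative law $\nu$ of $\xi_j$,
\begin{equation}\label{eq:contract}
 \KL(\E_\nu P_j\,\|\,p_j)\le\rho\,\KL(\nu\,\|\,\lambda_j).
\end{equation}
If $p$ is an $\eta$-Nash equilibrium and $t>\sqrt{2\rho\ell}$, then some realization of $P=(P_1,\ldots,P_n)$ is an $(\eta+t)$-Nash equilibrium.
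\end{lemma}
\begin{proof}
Fix a player $i$ and an action $b$, and put $f(a)=u_i(b,a_{-i})-u_i(a)\in[-1,1]$. Let $\mathcal B$ be the event that $\E_{a\sim P}f(a)>\eta+t$, and suppose $\Prob(\mathcal B)>0$. Draw $\xi$ conditionally on $\mathcal B$, and then draw $a_j\sim P_j(\xi_j)$ independently. The mean of $f(a)$ exceeds its mean under $p$ by more than $t$. Pinsker's inequality and the chain rule give
\begin{align*}
 \frac{t^2}2&\le\sum_j\E\KL\bigl(\law(a_j\mid a_{<j})\,\|\,p_j\bigr)
 \le\sum_j\E\KL\bigl(\law(a_j\mid\xi_{<j})\,\|\,p_j\bigr)\\
 &\le\rho\sum_j\E\KL\bigl(\law(\xi_j\mid\xi_{<j})\,\|\,\lambda_j\bigr)
 =\rho\log\frac1{\Prob(\mathcal B)}.
\end{align*}
The second inequality is convexity, since $a_j$ and $a_{<j}$ are independent given $\xi_{<j}$. Thus $\Prob(\mathcal B)<1/(nm)$, and a union bound over $(i,b)$ finishes the proof.
\end{proof}

For example, let $\xi_j$ consist of $k$ independent draws from an exact equilibrium strategy $p_j$, and let $P_j$ be their empirical distribution. Then $\E_\nu P_j$ is the average of the $k$ marginals of $\nu$. Relative entropy is convex, and it is superadditive when the reference measure is a product, so \eqref{eq:contract} holds with $\rho=1/k$. This recovers the sampling theorem of \citet{bbp2014}:
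\begin{equation}\label{eq:sampling}
 \text{a $k$-uniform $\eps$-Nash equilibrium exists whenever }k>2\ell/\eps^2.
\end{equation}

\section{Sharp support size for correlated equilibria}\label{sec:ce}
A pair of independent strategies with support $s$ each occupies $s^2$ profiles. The next theorem shows that, in the worst case, correlation saves at most a constant factor.

\begin{theorem}[Support characterization]\label{thm:ce}
There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $0<\eps\le10^{-3}$,
\begin{equation}\label{eq:ce-two}
 c\,s(m,\eps)^2\le\Supp(2,m,\eps)\le C\,s(m,\eps)^2.
\end{equation}
For every $n\ge2$,
\begin{equation}\label{eq:ce-many}
 c\,s(m,\eps)^2\le\Supp(n,m,\eps)\le C\,\frac{\log m\,\log(nm)}{\eps^4}.
\end{equation}
The lower bounds are witnessed by a two-player constant-sum game.
\end{theorem}

\begin{remark}[Comparison with coarse equilibria]
If \eqref{eq:ce} is imposed only for constant maps, there are $nm$ constraints, and $O(\ell/\eps^2)$ sampled profiles suffice. Allowing a deviation to depend on the recommendation therefore squares the two-player bound.
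\end{remark}

\subsection{Achievability: sparse strategies and sampled profiles}
The upper bounds come from earlier results. We include the short derivations.

\paragraph{Two players.}
We use the following theorem of \citet{reis2022}. If $z$ lies in the convex hull of $X\subseteq[-1,1]^m$ and $1\le b\le m$, then some average of $b$ points of $X$, with repetition allowed, is within $O(\sqrt{\log(2m/b)/b})$ of $z$ in the maximum norm.

Let $(x,y)$ be an exact Nash equilibrium and set $b=\lceil C'\eps^{-2}\log(2+\eps^2m)\rceil$ for a large absolute $C'$. If $b>m$, use $x\otimes y$. Otherwise apply the theorem to the vectors $u_1(\cdot,a)$ with $a$ in the support of $y$. This gives a strategy $y'$ on at most $b$ of those actions that changes the payoff of every action of player one by at most $\eps/2$. Construct $x'$ in the same way. Each action used by $x'$ is a best response to $y$, and hence an $\eps$-best response to $y'$. The same holds for player two. Thus $x'\otimes y'$ satisfies \eqref{eq:ce} on at most $b^2$ profiles.

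\paragraph{Many players.}
This argument is that of \citet{bbp2014}. By \eqref{eq:sampling}, there is an $(\eps/2)$-Nash equilibrium in which each player uses at most $b=\lfloor8\ell/\eps^2\rfloor+1$ actions. Draw $k$ independent profiles from it. Only the restriction of $\phi$ to these actions matters, so \eqref{eq:ce} has at most $nm^b$ distinct constraints. By Hoeffding's inequality, the empirical distribution violates each with probability at most $e^{-k\eps^2/8}$. Any $k>8(b\log m+\log n)/\eps^2$ therefore suffices.

\subsection{Lower bound: a shared simplex and recurring support cost}
Fix $q,r\ge1$, put $d=qr$, and take $H$ from Lemma~\ref{lem:tests}. Both players have action set $A=[d]\sqcup H$, so an action is either a simplex vertex or a cube test. Let $\chi=1$ on $[d]$ and $\chi=-1$ on $H$. Define
\[
 g(h,j)=-g(j,h)=h_j-\frac1d\sum_{l=1}^dh_l\qquad(h\in H,\ j\in[d]),
\]
and let $g=0$ on pairs of the same type. The payoffs are
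\begin{equation}\label{eq:game}
 V(a,b)=g(a,b)+\chi(a)\chi(b),\qquad u_1=\frac{3+V}6,\qquad u_2=\frac{3-V}6.
\end{equation}
They lie in $[0,1]$ because $|g|\le2$. The term $\chi(a)\chi(b)$ makes each player use both types of action. For a distribution $y$ on $A$, put
\[
 \psi_\pm(y)=\max_{a\in A}\E_{b\sim y}\bigl[g(a,b)\pm\chi(a)\chi(b)\bigr].
\]
Then $\psi_+(y)$ is the largest value of $V$ that player one can obtain against $y$. Since $g$ is antisymmetric, $\psi_-(y)$ is the largest value of $-V$ that player two can obtain against $y$.

\begin{lemma}[The cost for one distribution]\label{lem:one}
For either sign and every distribution $y$ on $A$,
\begin{equation}\label{eq:one}
 \sum_{j\in[d]}\left|y_j-\frac1{2d}\right|\le9\sqrt q\,\psi_\pm(y).
\end{equation}
In particular, $\psi_\pm\ge0$.
\end{lemma}
\begin{proof}
Let $\alpha=y([d])$, $\beta=\pm(2\alpha-1)$, and $v_j=y_j-\alpha/d$ for $j\in[d]$. A uniformly random vertex earns $\beta$ against $y$, and a test $h$ earns $\ip hv-\beta$. Since $\max_h\ip hv\ge0$, we obtain $\psi_\pm(y)\ge|\beta|$. Adding the two payoffs and using \eqref{eq:tests} gives $2\psi_\pm(y)\ge\|v\|_1/(4\sqrt q)$. The left side of \eqref{eq:one} is at most
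\[
 \|v\|_1+|\alpha-1/2|\le(8\sqrt q+1/2)\,\psi_\pm(y).\qedhere
\]
\end{proof}

\begin{proposition}[Recurring cost]\label{prop:recur}
Every $\eps$-correlated equilibrium $\mu$ of \eqref{eq:game} satisfies
\begin{equation}\label{eq:rigid}
 \sum_{a,b\in[d]}\left|\mu(a,b)-\frac1{4d^2}\right|\le108\sqrt q\,\eps.
\end{equation}
If $\sqrt q\,\eps\le10^{-3}$, its support contains at least $d^2/2$ profiles.
\end{proposition}
\begin{proof}
Let $x$ be the marginal of player one. When $x_a>0$, let $y^a$ be the conditional distribution of player two's action given the recommendation $a$. Otherwise choose $y^a$ arbitrarily. Player one may replace each $a$ by a best response to $y^a$, and player two may always play a best response to $x$. Hence
\[
 \sum_{a\in A}x_a\psi_+(y^a)\le\E_\mu V+6\eps,\qquad
 \psi_-(x)\le-\E_\mu V+6\eps.
\]
Adding these inequalities removes the unknown value:
\begin{equation}\label{eq:budget}
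 \sum_{a\in A}x_a\psi_+(y^a)+\psi_-(x)\le12\eps.
\end{equation}
All terms are nonnegative. Since $\mu(a,b)=x_ay^a_b$, the left side of \eqref{eq:rigid} is at most
\[
 \sum_{a\in[d]}x_a\sum_{b\in[d]}\left|y^a_b-\frac1{2d}\right|
 +\frac12\sum_{a\in[d]}\left|x_a-\frac1{2d}\right|.
\]
Apply Lemma~\ref{lem:one} to each $y^a$ and to $x$. By \eqref{eq:budget}, the total is at most $9\sqrt q\cdot12\eps$.

Each pair in $[d]^2$ outside the support contributes $1/(4d^2)$ to \eqref{eq:rigid}. If $\sqrt q\,\eps\le10^{-3}$, the right side is less than $1/8$, so at most $d^2/2$ pairs are missing.
\end{proof}

The two terms of \eqref{eq:budget} have different roles. The first charges order $d$ profiles to a typical recommendation. The second forces order $d$ distinct recommendations, and so takes the place of the phase schedule that an online adversary would choose.

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
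Only the lower bound remains. With $C_1=C_0+1$, the game \eqref{eq:game} has at most $C_1q2^r$ actions. If $m<2C_1$, the bound holds once $c$ is small. Otherwise set
\[
 q=\min\!\left\{\left\lfloor(1000\eps)^{-2}\right\rfloor,\left\lfloor\frac m{2C_1}\right\rfloor\right\}\ge1,
 \qquad r=\left\lfloor\log_2\frac m{C_1q}\right\rfloor\ge1.
\]
If the second term attains the minimum, then $d\ge m/(4C_1)$. Otherwise $q=\Theta(\eps^{-2})$ and $m/(C_1q)\ge\max\{2,\eps^2m/C_1\}$, so $r=\Omega(\log(2+\eps^2m))$. In both cases $d=\Omega(s(m,\eps))$. Proposition~\ref{prop:recur} and padding complete the proof.
\end{proof}

\subsection{Consequences and comparison with previous rates}
\begin{corollary}[Polynomially many players]\label{cor:poly}
Fix $\gamma\ge1$. If $2\le n\le m^\gamma$ and $m^{-1/3}\le\eps\le10^{-3}$, then
\[
 \Supp(n,m,\eps)=\Theta_\gamma\bigl(\eps^{-4}\log^2m\bigr).
\]
In particular, support $O(\log m+\log n)$ does not suffice for any fixed $\eps\le10^{-3}$.
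\end{corollary}
\begin{proof}
Here $m^{1/3}\le\eps^2m\le m$, so $s(m,\eps)=\Theta(\eps^{-2}\log m)$. Also $\ell\le(\gamma+1)\log m$. Apply \eqref{eq:ce-many}.
\end{proof}

\begin{corollary}[Accuracy for a support budget]\label{cor:root}
For a sufficiently large absolute $C$ and $C\log^2m\le k\le m$, the best accuracy that $k$ profiles guarantee in all two-player games is $\Theta(\sqrt{\log m}/k^{1/4})$.
\end{corollary}
\begin{proof}
Put $\eps=\alpha\sqrt{\log m}/k^{1/4}$ for a constant $\alpha$. If $C$ is large in terms of $\alpha$, then $m$ is large and $\eps$ lies in the range of Corollary~\ref{cor:poly}. Thus $\Supp(2,m,\eps)=\Theta(k/\alpha^4)$. This exceeds $k$ for a small absolute $\alpha$ and is at most $k$ for a large one.
\end{proof}

\begin{remark}[Superpolynomially many players]\label{rem:gap}
For fixed small $\eps$, Theorem~\ref{thm:ce} and the bound of \citet{arieli2017} give $\Supp=\Omega(\log^2m+\log n)$. The upper bound is $O(\log^2m+\log m\log n)$. We do not close this gap when $n$ is superpolynomial in $m$.
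\end{remark}

\section{Sharp grid size for Nash equilibria}\label{sec:ne}
The two-player construction limits the number of tests by the number of actions. With many players, each test can be assigned to its own group of players. The number of blocks can then be of order $\log n$, even in binary games.

\begin{theorem}[Grid characterization]\label{thm:ne}
Let $\Psi$ be as in \eqref{eq:rates}. For all $n,m\ge2$, $0<\eps\le1$, and integers $k\ge6\Psi$, every $(n,m)$-game has a $k$-uniform $\eps$-Nash equilibrium.

Conversely, there are absolute constants $c,\eps_0>0$ with the following property. If $0<\eps\le\eps_0$ and $\max\{n,m\}\ge\eps^{-20}$, then some $(n,m)$-game has no $k$-uniform $\eps$-Nash equilibrium for any $k\le c\Psi$. In this range, $\Grid(n,m,\eps)=\Theta(\Psi)$.
\end{theorem}

One game defeats all the small denominators, so choosing $k$ after seeing the game does not help.

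\subsection{Achievability: trembling and rounding}
\begin{proposition}[Rounding to adjacent grid points]\label{prop:round}
If $0<\eps\le1$, $m\le\ell/\eps$, and $k\ge6\sqrt{m\ell/\eps^3}$, then every $(n,m)$-game has a $k$-uniform $\eps$-Nash equilibrium.
\end{proposition}
\begin{proof}
Let $\tau$ be the equal mixture of action $1$ and the uniform distribution. Consider the game in which each chosen action is independently replaced, with probability $\eps/2$, by a draw from $\tau$. Take an exact equilibrium of that game, and let $p_j$ be the distribution of player $j$'s action after replacement. The chosen actions are best responses to $p_{-j}$ in the original game. Hence $p$ is an $(\eps/2)$-Nash equilibrium, with $p_{j,1}\ge\eps/4$ and $p_{j,a}\ge\eps/(4m)$ for all $a$.

For $a\ge2$, set $P_{j,a}=(\lfloor kp_{j,a}\rfloor+\xi_{j,a})/k$, where the $\xi_{j,a}$ are independent Bernoulli variables chosen so that $\E P_{j,a}=p_{j,a}$. Give the remaining mass to action $1$. This mass is at least $\eps/4-m/k>0$, because $k\ge6m/\eps$. Thus $P$ is always $k$-uniform.

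Let $\nu$ be another law of $\xi_j=(\xi_{j,a})_{a\ge2}$, and put $\delta_a=\E_\nu P_{j,a}-p_{j,a}$. Pinsker's inequality in each coordinate and superadditivity give $2k^2\sum_{a\ge2}\delta_a^2\le\KL(\nu\|\lambda_j)$. Also $\delta_1^2\le m\sum_{a\ge2}\delta_a^2$. Bounding relative entropy by the chi-squared divergence,
\[
 \KL(\E_\nu P_j\|p_j)\le\sum_{a=1}^m\frac{\delta_a^2}{p_{j,a}}
 \le\frac{8m}\eps\sum_{a\ge2}\delta_a^2
 \le\frac{4m}{\eps k^2}\KL(\nu\|\lambda_j).
\]
Lemma~\ref{lem:perturb} applies with $\rho=4m/(\eps k^2)$ and $\eta=t=\eps/2$, since $k^2>32m\ell/\eps^3$.
\end{proof}

\subsection{Committee construction and proof}
A player with bounded payoffs can be induced to report whether a statistic usually exceeds a threshold. Such reports locate its median. The next lemma passes from the median to the mean.

\begin{lemma}[Approximate medians]\label{lem:median}
Let $X$ be a sum of independent $[-1,1]$-valued variables, let $v$ be its variance, and let $0<\eps\le1/8$. If $\Prob(X\ge\theta)$ and $\Prob(X\le\theta)$ are both at least $1/2-2\eps$, then
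\[
 |\theta-\E X|\le10(\eps\sqrt v+1).
\]
\end{lemma}
\begin{proof}
The case $v=0$ is immediate. Otherwise let $z=|\theta-\E X|/\sqrt v$. Chebyshev's inequality gives $z\le2$. By the Berry--Esseen theorem, the distribution function of $(X-\E X)/\sqrt v$ differs from the standard normal distribution function $\Phi$ by at most $v^{-3/2}$ times the sum of the centered absolute third moments \citep{shevtsova2010}. That sum is at most $2v$. Therefore $\Phi(z)-1/2\le2\eps+2/\sqrt v$. By concavity, $\Phi(z)-1/2\ge z/5$ on $[0,2]$, and the claim follows.
\end{proof}

\begin{proposition}[A game that requires a fine grid]\label{prop:committee}
Let $0<\eps\le1/50$, let $M,r\ge1$ be integers, and let $K$ satisfy
\begin{equation}\label{eq:K}
 \frac M\eps\le K\le2^{-16}\sqrt{\frac{Mr}{\eps^3}}.
\end{equation}
There is a game with at most $C_24^r\eps^{-8}$ players and at most $M+1$ actions per player, where $C_2$ is absolute, with the following property. In every $\eps$-Nash equilibrium, two of the probabilities $p_{i,a}$ are distinct and differ by less than $1/K$. In particular, no such equilibrium is $k$-uniform with $k\le K$.
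\end{proposition}
\begin{proof}
\textbf{Construction.}
Put $N=2r\lceil\eps^{-3}\rceil$ and $q=NM/r$. There are $N$ \emph{base players}, each with actions $0,1,\ldots,M$. Take $H$ from Lemma~\ref{lem:tests} and index its $qr=NM$ coordinates by $[N]\times[M]$. With the convention $h_{i,0}=0$, define
\[
 X_h=\sum_{i=1}^Nh_{i,a_i}\in\{-N,\ldots,N\},
\]
where $a_i$ is the action of base player $i$.

There is one \emph{committee} for every $h\in H$ and $\theta\in\{-N,\ldots,N\}$. Let $J=|H|(2N+1)$ be their number. Each has $R$ members, where $R$ is the least odd integer with $R\ge8\log(JN)$. A member of committee $(h,\theta)$ votes yes or no. The payoff is one if the vote correctly states whether $X_h\ge\theta$, and zero otherwise. A committee's verdict is its majority vote.

Given the votes, let $\hat\theta_h$ be the largest $\theta$ for which committee $(h,\theta)$ says yes, or $-N$ if there is none. Let $Z$ be the set of nonnegative $N\times M$ arrays with row sums at most one. By a fixed rule, select
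\begin{equation}\label{eq:decoder}
 \hat p\in\operatorname*{arg\,min}_{z\in Z}\ \max_{h\in H}\bigl|\hat\theta_h-\ip hz\bigr|.
\end{equation}
Thus $\hat p$ is a function of the pure actions of the committee members. Give half of the base players the target $t_i=10\eps/M$ and the other half the target $t_i=10\eps/M+1/(2K)$. By \eqref{eq:K}, $Mt_i\le11\eps$. Base player $i$ receives
\begin{equation}\label{eq:base}
 \tfrac12\quad\text{for action }0,\qquad
 \mathbf 1\{\hat p_{i,a}\le t_i\}\quad\text{for action }a\in[M].
\end{equation}

Condition \eqref{eq:K} implies $M\le r/\eps$. Hence $q\le N/\eps$, $J=O(r^22^r\eps^{-7})$, and $R=O(r+\log(1/\eps))$. The number of players is $N+JR=O(4^r\eps^{-8})$.

\medskip\noindent\textbf{Accuracy of the committees.}
Fix an $\eps$-Nash equilibrium. Write $p\in Z$ for the probabilities of the nonzero actions of the base players, and define
\[
 W_i=\sum_{a=1}^Mp_{i,a},\qquad e_i=\E\sum_{a=1}^M|\hat p_{i,a}-p_{i,a}|,\qquad
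 W=\sum_{i=1}^NW_i,\qquad e=\sum_{i=1}^Ne_i.
\]
The statistic $X_h$ has mean $\ip hp$ and variance at most $W$.

Call committee $(h,\theta)$ \emph{decisive} if $|\Prob(X_h\ge\theta)-1/2|\ge2\eps$. For its members, one vote is better than the other by at least $4\eps$. Each member therefore casts the worse vote with probability at most $1/4$. The votes are independent, so the verdict is the worse one with probability at most $\exp(-R/8)\le1/(JN)$. With probability at least $1-1/N$, all decisive committees return the better verdict.

Consider a realization of the votes with this property, and let $\theta$ be the resulting value of $\hat\theta_h$. Either $\theta=-N$ or committee $(h,\theta)$ says yes, so $\Prob(X_h\ge\theta)\ge1/2-2\eps$. Either $\theta=N$ or committee $(h,\theta+1)$ says no, so $\Prob(X_h\le\theta)\ge1/2-2\eps$. These conclusions hold whatever the other committees do. By Lemma~\ref{lem:median}, the objective in \eqref{eq:decoder} is at most $10(\eps\sqrt W+1)$ at $z=p$, and hence also at $\hat p$. The triangle inequality and \eqref{eq:tests} give
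\[
 \|\hat p-p\|_1\le80\sqrt q\,(\eps\sqrt W+1).
\]
On all other realizations, $\|\hat p-p\|_1\le2N$. Therefore $e\le82\sqrt q\,(\eps\sqrt W+1)$.

Set $\overline W=W+\eps N$. Since $N\ge\eps^{-3}$, we have $1\le\eps\sqrt{\eps N}$, and so $\eps\sqrt W+1\le\eps\sqrt{2\overline W}$. Substituting $q=NM/r$ yields
\begin{equation}\label{eq:error}
 e\le\kappa\sqrt{\eps N\,\overline W},\qquad
 \kappa=120\sqrt{\frac{\eps M}r}\le\frac M{512\,\eps K}\le\frac1{512},
\end{equation}
where the last two inequalities follow from \eqref{eq:K}.

\medskip\noindent\textbf{Bounding the variance.}
Let $\pi_{i,a}=\Prob(\hat p_{i,a}\le t_i)$ be the expected payoff of action $a$. The deviation to action $0$ gives $\sum_{a=1}^Mp_{i,a}(1/2-\pi_{i,a})\le\eps$. On every realization,
\[
 p_{i,a}\mathbf 1\{\hat p_{i,a}\le t_i\}\le t_i+|\hat p_{i,a}-p_{i,a}|.
\]
Taking expectations and summing over $a$, we obtain
\begin{equation}\label{eq:mass}
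 W_i\le2\eps+2Mt_i+2e_i\le24\eps+2e_i.
\end{equation}
Since $\eps N\le\overline W$, inequality \eqref{eq:error} gives $e\le\kappa\overline W$. Thus $\overline W\le25\eps N+2\kappa\overline W$, which implies $\overline W\le64\eps N$. Applying \eqref{eq:error} again,
\begin{equation}\label{eq:small}
 e\le8\kappa\eps N\le\frac{NM}{64K}.
\end{equation}

\medskip\noindent\textbf{The rounding cost.}
Suppose, for a contradiction, that distinct entries of $p$ always differ by at least $1/K$. The two targets differ by $1/(2K)$. If each were at distance less than $1/(4K)$ from some entry, those two entries would be distinct and less than $1/K$ apart. So one of the targets is at distance at least $1/(4K)$ from every entry. By \eqref{eq:small}, one of the $N/2$ players with this target satisfies
\[
 e_i\le\frac M{32K}\le\frac\eps{32}.
\]
Fix this player. By \eqref{eq:mass}, $W_i\le25\eps\le1/2$, so action $0$ has probability at least $1/2$.

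Call $a\in[M]$ \emph{resolved} if $\Prob(|\hat p_{i,a}-p_{i,a}|\ge1/(4K))\le1/4$. By Markov's inequality these $M$ probabilities sum to at most $4Ke_i\le M/8$. At least $M/2$ actions are therefore resolved. For a resolved action, $\pi_{i,a}\ge3/4$ if $p_{i,a}<t_i$, and $\pi_{i,a}\le1/4$ if $p_{i,a}>t_i$.

If some resolved action has $p_{i,a}<t_i$, moving the mass of action $0$ to it gains at least $1/8>\eps$. Otherwise the resolved actions carry total mass at least $Mt_i/2\ge5\eps$, and moving that mass to action $0$ gains at least $5\eps/4>\eps$. Both cases contradict the equilibrium condition.
\end{proof}

The parameters can be read from the construction. A grid of spacing $1/k$ creates an error of order $1/k$ in order $NM$ coordinates. The best test converts these errors into a shift of order $\sqrt{rNM}/k$. The committees can detect shifts of order $\eps\sqrt{\eps N}$. The two quantities agree when $k$ is of order $\sqrt{Mr/\eps^3}$.

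\begin{proof}[Proof of Theorem~\ref{thm:ne}]
If $m\ge\ell/\eps$, then $\Psi=\ell/\eps^2$ and the upper bound is \eqref{eq:sampling}. Otherwise it is Proposition~\ref{prop:round}.

For the lower bound, first suppose $m\ge n$. Then $m\ge\eps^{-20}$ and $s(m,\eps)=\Omega(\ell/\eps^2)=\Omega(\Psi)$. A $k$-uniform $\eps$-Nash equilibrium of a two-player game is an $\eps$-correlated equilibrium on at most $k^2$ profiles. The game of Theorem~\ref{thm:ce} therefore requires $k=\Omega(\Psi)$, and we pad it to $n$ players.

Now suppose $n>m$, so that $n\ge\eps^{-20}$ and $\ell\le2\log n$. Set
\[
 r=\left\lfloor\tfrac14\log_2n\right\rfloor,\qquad
 M=\min\{m-1,\lfloor2^{-32}r/\eps\rfloor\},\qquad
 K=2^{-16}\sqrt{Mr/\eps^3}.
\]
If $\eps_0$ is small, then $r,M\ge1$ and \eqref{eq:K} holds. The game of Proposition~\ref{prop:committee} has at most $C_2\sqrt n\,\eps^{-8}\le\sqrt n\,\eps^{-10}\le n$ players. Finally, $r=\Omega(\ell)$ and $M=\Omega(\min\{m,\ell/\eps\})$, so $K=\Omega(\Psi)$. Padding completes the proof.
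\end{proof}

\subsection{Action threshold and grid requirements}
The two terms of $\Psi$ meet at $m=\ell/\eps$. Above this threshold, sampling from an exact equilibrium is optimal up to a constant factor. Well below it, rounding is better.

\begin{corollary}[Boundedly many actions]\label{cor:binary}
Fix $m\ge2$ and $0<\eps\le1/50$. As $n\to\infty$,
\[
 \Grid(n,m,\eps)=\Theta\bigl(\sqrt{\log n}\bigr).
\]
If each probability may have its own denominator, of size at most $k$, then $k=\Omega((\log n)^{1/4})$ is still necessary.
\end{corollary}
\begin{proof}
The upper bound is in Theorem~\ref{thm:ne}. For large $n$, apply Proposition~\ref{prop:committee} with $M=1$, $r=\lfloor\frac14\log_2n\rfloor$, and $K=2^{-16}\sqrt{r/\eps^3}$. For the last assertion, distinct fractions with denominators at most $k$ differ by at least $1/k^2$, so $k^2>K$.
\end{proof}

\begin{remark}[Exhaustive search]
A binary game has $n2^n$ payoffs, and a uniform grid contains $(k+1)^n$ profiles. By Corollary~\ref{cor:binary}, the smallest uniform grid that works for every game has $2^{\Theta(n\log\log n)}$ profiles, which is superpolynomial in the size of the game. This does not exclude a polynomial-time algorithm of another kind.
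\end{remark}

\section{Conclusion}\label{sec:conclusion}
A support cost that recurs over recommendations accounts for both the squared logarithm and the fourth power of the accuracy in sparse correlated equilibria. A rounding cost that recurs over players, together with the matching rounding scheme, determines the grid needed for approximate Nash equilibria. The support size of correlated equilibria with superpolynomially many players remains open within the gap of Remark~\ref{rem:gap}.

\end{document}
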